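# The Enlargements of Subdifferentials and the Marginals of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the ε–enlargement $(\partial f)^\varepsilon$ of the subdifferential of a proper, convex, lower semicontinuous function $f$ on a Banach space with the ε–subdifferential $\partial_\varepsilon f$. If $f$ has a subgradient at $v$, then $(\partial f)^\varepsilon(v)$ lies in the dilation of $\partial_\varepsilon f(v)$ about that subgradient by the factor $e/(e-1)$, and this factor is optimal. If $f$ is algebraic of degree at most $d$ along segments, then $(\partial f)^\varepsilon\subset\partial_{10d^2\varepsilon}f$ at every point, whatever the dimension. The order $d^2$ is optimal, and for polynomials the optimal constant is $2\log d+O(1)$. We disprove a conjecture of Fitzpatrick and Simons on marginal functions by an example in the plane, and prove it for functions on $\mathbb R^n$ with semialgebraic subdifferential. More generally, the conjecture holds for all functions definable in an o-minimal expansion of the real field if, and only if, that structure is polynomially bounded.

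## 1. Introduction

This paper takes up a question that runs through the paper [11] of Fitzpatrick and Simons. The subdifferential of a convex function $f$ can be enlarged in two ways. The ε–subdifferential $\partial_\varepsilon f$ uses the values of $f$. The ε–enlargement $(\partial f)^\varepsilon$ (see [5], [6]) uses only the multifunction $\partial f$, and so makes sense for every monotone multifunction. The first is contained in the second, and the inclusion can be strict [14]. To what extent can the second replace the first?

Fitzpatrick and Simons showed that it can do so in the chain rule of Hiriart-Urruty and Phelps [12]. They observed, using [18], that it almost can in the Brøndsted–Rockafellar theorem. They conjectured that it also can in the formula for the subdifferential of a marginal function [11, Conjecture 6.3].

The question amounts to reversing the inequality between the Fitzpatrick function [10] of $\partial f$ and $f\oplus f^*$. These two functions coincide for sublinear functions and indicator functions (see [4], [1]). The Fitzpatrick function has been computed in a number of examples in [2] and [16], and Carlier [7] gave a lower bound for it in terms of resolvents. Martínez-Legaz and Théra [14] recovered $\partial_\varepsilon f$ from $\partial f$ by using chains of subgradients of unbounded length. To our knowledge, no general reverse estimate of either of the two kinds proved here was known. We establish these estimates first, since they explain both the failure of the conjecture and the cases in which it is true.

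In Section 2, we describe $(\partial f)^\varepsilon$ exactly in terms of the values of $f$, for any proper, convex, lower semicontinuous function on a Banach space. A logarithm appears in this description, and it governs the rest of the paper.

Section 3 contains the first reverse estimate, which requires no structure on $f$. If $z^*\in\partial f(v)$ then
$$\partial_\varepsilon f(v)-z^*\ \subset\ (\partial f)^\varepsilon(v)-z^*\ \subset\ \frac e{e-1}\big(\partial_\varepsilon f(v)-z^*\big),$$
and the constant cannot be reduced.

Sections 4 and 5 concern the second estimate, $(\partial f)^\varepsilon\subset\partial_{C\varepsilon}f$, which is false in general. In Section 4, we prove it for functions that are algebraic of degree at most $d$ along segments. These include, for a suitable $d$, any given semialgebraic function on $\mathbb R^n$. The best constant lies between $d^2-1$ and $10d^2$ and does not involve the dimension. In Section 5, we prove the estimate for functions on $\mathbb R^n$ that are definable in a polynomially bounded o-minimal structure. If only $\partial f$ is definable, as happens for logarithmic barriers, it still holds for small $\varepsilon$.

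Section 6 settles the conjecture. It holds for all $f$ exactly when the linear map is injective or zero. It holds for all definable $f$ exactly when the structure is polynomially bounded.

In Section 7, we bootstrap to sums and precompositions, obtaining a calculus for enlargements at a fixed $\varepsilon>0$ with no constraint qualification. In Section 8, we deduce a converse of the Brøndsted–Rockafellar theorem for the functions that satisfy the second estimate.

## 2. Enlargements in terms of function values

All spaces are real, and $E$ is a nonzero Banach space. As in [11], $\mathcal{PCLSC}(E)$ is the set of proper, convex, lower semicontinuous functions on $E$, and $G(\partial f)$ is the graph of $\partial f$. For $f\in\mathcal{PCLSC}(E)$ and $(v,v^*)\in E\times E^*$, put
$$\Gamma_f(v,v^*):=f(v)+f^*(v^*)-\langle v,v^*\rangle,\qquad \Phi_f(v,v^*):=\sup_{(z,z^*)\in G(\partial f)}\langle v-z,z^*-v^*\rangle .$$
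For $\varepsilon\ge0$, we then have
$$\partial_\varepsilon f(v)=\{v^*:\Gamma_f(v,v^*)\le\varepsilon\},\qquad(\partial f)^\varepsilon(v)=\{v^*:\Phi_f(v,v^*)\le\varepsilon\}.$$
The inequality $\Phi_f\le\Gamma_f$ is immediate. Since $\partial f$ is maximal monotone [17], $\Phi_f\ge0$, with equality exactly on $G(\partial f)$.

Replacing $f$ by $x\mapsto f(v+x)-\langle v+x,v^*\rangle$ translates both $\Gamma_f$ and $\Phi_f$, and moves $(v,v^*)$ to $(0,0)$. We call this *normalizing*.

We need the following classical formula (see [20, Theorem 2.4.11]). If $g$ is proper, convex and lower semicontinuous on a locally convex space, $x\in\operatorname{dom}g$ and $\delta>0$, then
$$\sup_{x^*\in\partial_\delta g(x)}\langle u,x^*\rangle=\inf_{s>0}\frac{g(x+su)-g(x)+\delta}{s}.\tag{1}$$
The right side is at least the directional derivative $g'(x;u)$.

Lemma 2.1 is due to Burachik and Svaiter [6]. We include a short proof.

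**Lemma 2.1.** *Let $f\in\mathcal{PCLSC}(E)$, $v^*\in(\partial f)^\varepsilon(v)$ and $z^*\in(\partial f)^\delta(z)$. Then $\langle v-z,z^*-v^*\rangle\le(\sqrt\varepsilon+\sqrt\delta)^2$.*

**Proof.** Normalize. The function $(x,x^*)\mapsto\Phi_f(x,x^*)+\langle x,x^*\rangle$ is a supremum of affine functions, and it dominates $\langle x,x^*\rangle$. Evaluating it at $(\lambda z,\lambda z^*)$ with $0<\lambda<1$ gives
$$\lambda^2\langle z,z^*\rangle\le(1-\lambda)\varepsilon+\lambda\big(\delta+\langle z,z^*\rangle\big).$$
Thus $-\langle z,z^*\rangle\le\varepsilon/\lambda+\delta/(1-\lambda)$. Now take the infimum over $\lambda$. □

When $\varepsilon=0$, condition (3) below is the "increase along rays" property familiar from Minty variational inequalities (see [8]).

**Theorem 2.2.** *Let $f\in\mathcal{PCLSC}(E)$, $(v,v^*)\in E\times E^*$ and $\varepsilon\ge0$. Then the conditions (2)–(4) are equivalent:*
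$$v^*\in(\partial f)^\varepsilon(v).\tag{2}$$
$$\text{For all }z\in E\text{ and }t\in(0,1],\quad(f-v^*)\big(v+t(z-v)\big)\le(f-v^*)(z)+\varepsilon\log\frac1t.\tag{3}$$
$$\text{For all }z^*\in E^*\text{ and }t\in(0,1],\quad(f^*-v)\big(v^*+t(z^*-v^*)\big)\le(f^*-v)(z^*)+\varepsilon\log\frac1t.\tag{4}$$

**Proof.** Normalizing preserves all three conditions, so let $(v,v^*)=(0,0)$.

((2)⟹(3)) Let $x\in\operatorname{dom}f$ and $\delta>0$. By Lemma 2.1, $\langle-x,x^*\rangle\le(\sqrt\varepsilon+\sqrt\delta)^2$ for all $x^*\in\partial_\delta f(x)$. Using (1) and letting $\delta\to0$, we obtain
$$f'(x;-x)\le\varepsilon.\tag{5}$$
Now let $z\in\operatorname{dom}f$, $\varphi(t):=f(tz)$ and $J:=\{t\in(0,1]:\varphi(t)<\infty\}$. By (5), the left derivative of $\varphi$ satisfies $\varphi'_-(t)\ge-\varepsilon/t$ on $J$. In particular, the interval $J$ has no least element, so $J=(a,1]$ for some $a\ge0$. Integration gives $\varphi(t)\le\varphi(1)+\varepsilon\log(1/t)$ on $J$. If $a>0$, lower semicontinuity would give $a\in J$. Hence $a=0$, and (3) follows.

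((2)⟹(4)) Use the same argument for $f^*$ on $E^*$ with its weak\* topology. The $\delta$–subdifferential of $f^*$ at $x^*$ is then $\{x\in E:x^*\in\partial_\delta f(x)\}$, so Lemma 2.1 applies as before.

((3)⟹(2)) If $(z,z^*)\in G(\partial f)$ then
$$-(1-t)\langle z,z^*\rangle\le f(tz)-f(z)\le\varepsilon\log(1/t).$$
Divide by $1-t$ and let $t\to1$.

((4)⟹(2)) This is the same argument with $f^*$ in place of $f$. □

**Remark 2.3.** Theorem 2.2 recovers the fact [4] that $(\partial f)^\varepsilon=\partial_\varepsilon f$ when $f$ is sublinear. Let $v^*\in(\partial f)^\varepsilon(v)$ and $g:=f-v^*$. Taking $z=0$ and $t\to1$ in (3) gives $g(v)\le\varepsilon$. For $u\in\operatorname{dom}f$, take $z=\lambda u$ and $t=1/2$, divide by $\lambda$ and let $\lambda\to\infty$. This gives $g(u)/2\le g(u)$, so $g\ge0$. Thus $\Gamma_f(v,v^*)\le\varepsilon$.

## 3. Dilations of the ε–subdifferential

We write $\kappa:=e/(e-1)=1.58\ldots$

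**Theorem 3.1.** *Let $f\in\mathcal{PCLSC}(E)$, $v\in\operatorname{dom}f$ and $\varepsilon>0$. Then:*

*(a) For all $\delta\ge0$ and $t\in(0,1]$,*
$$(1-t)(\partial f)^\varepsilon(v)+t\,\partial_\delta f(v)\subset\partial_{\delta+\varepsilon\log(1/t)}f(v).$$

*(b) For all $z^*\in\partial f(v)$,*
$$(\partial f)^\varepsilon(v)\subset z^*+\kappa\big(\partial_\varepsilon f(v)-z^*\big).$$

*(c) Even if $\partial f(v)$ is empty, $\operatorname{diam}(\partial f)^\varepsilon(v)\le\kappa\operatorname{diam}\partial_\varepsilon f(v)$.*

**Proof.** (a) Add $f(v)$ to both sides of (4).

(b) Take $\delta=0$ and $t=1/e$ in (a).

(c) Let $v_1^*,v_2^*\in(\partial f)^\varepsilon(v)$ and $\delta>0$, and choose $z^*\in\partial_\delta f(v)$. By (a), both points $v_i^*/\kappa+z^*/e$ lie in $\partial_{\varepsilon+\delta}f(v)$. Write $\sigma_\eta$ for the support function of $\partial_\eta f(v)$. For every unit vector $u$,
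$$\langle u,v_1^*-v_2^*\rangle\le\kappa\big(\sigma_{\varepsilon+\delta}(u)+\sigma_{\varepsilon+\delta}(-u)\big).$$
By (1), $\sigma_{\varepsilon+\delta}$ decreases pointwise to $\sigma_\varepsilon$ as $\delta\to0$. Since $\sigma_\varepsilon(u)+\sigma_\varepsilon(-u)\le\operatorname{diam}\partial_\varepsilon f(v)$, the result follows. □

**Example 3.2.** On $\mathbb R$, let $f(x):=0$ for $x\le1$ and $f(x):=x-1-\log x$ for $x\ge1$. Then $f^*(y)=-\log(1-y)$ on $[0,1)$, and $f^*=\infty$ elsewhere. Direct computation gives
$$\partial f(0)=\{0\},\qquad\partial_1f(0)=[0,1-1/e],\qquad(\partial f)^1(0)=[0,1].$$
So $\kappa$ is optimal in both (b) and (c). Also, $1\in(\partial f)^1(0)$ although $\Gamma_f(0,1)=\infty$.

## 4. Algebraic convex functions

We say that $f\in\mathcal{PCLSC}(E)$ is *$C$–comparable* if
$$(\partial f)^\varepsilon(v)\subset\partial_{C\varepsilon}f(v)\quad\text{for all }v\in E\text{ and }\varepsilon>0.\tag{6}$$
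Equivalently, $\Phi_f\le\Gamma_f\le C\Phi_f$ on $E\times E^*$. Example 3.2 shows that there need not be any such $C$.

We say that $f$ has *degree at most $d$* if, for all $a,b\in\operatorname{dom}f$, there is a nonzero real polynomial $Q$ in two variables, of total degree at most $d$, such that
$$Q\big(t,f(a+t(b-a))\big)=0\qquad(0\le t\le1).$$
This property is preserved by normalizing. It is also preserved by adding the indicator function of any closed convex set that meets $\operatorname{dom}f$. For instance, the largest eigenvalue of an affine family of symmetric $d\times d$ matrices has degree at most $d$, however many variables there are.

The next lemma limits how long an algebraic curve can grow at least as fast as the exponential. Its proof is a dominant-term argument of the kind used with Newton polygons.

**Lemma 4.1.** *Let $N,D\ge1$, and let $P(t,y)=\sum_{k=0}^Np_k(y)t^k$ be a nonzero real polynomial with $\deg p_k\le D$ for all $k$. Let $I$ be a compact interval, and suppose that $s\colon I\to\mathbb R$ satisfies*
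$$P(e^{s(y)},y)=0\quad(y\in I),\qquad s(y_2)-s(y_1)\ge y_2-y_1\quad(y_1<y_2).$$
*Then the length of $I$ is less than $(8N+2)D$.*

**Proof.** If not, we can translate $y$ so that $I\supset[0,(8N+2)D]$. For $0\le k\le N$ and $1\le l\le N$, put
$$W_k:=[8kD,(8k+2)D],\qquad M_k:=\max_{W_k}|p_k|,\qquad c_l:=s\big((8l-3)D\big).$$
Let $C_k:=c_1+\dots+c_k$, with $C_0:=0$, and let $m_k:=M_ke^{C_k}$. Choose $i$ so that $m_i$ is maximal. Since $P\neq0$, we have $m_i>0$. Choose $y\in W_i$ with $|p_i(y)|=M_i$.

Let $k\ne i$ and $n:=|k-i|$. The hypothesis on $s$ gives
$$c_l-s(y)\ge\big(8(l-i-1)+3\big)D\quad(l>i),\qquad s(y)-c_l\ge\big(8(i-l)+3\big)D\quad(l\le i).$$
Sum over $i<l\le k$ or over $k<l\le i$, as appropriate. In both cases,
$$(k-i)s(y)+C_i-C_k\le-(4n^2-n)D.\tag{7}$$
The interval $W_k$ has half-length $D$, and $y$ is within $(8n+1)D$ of its center. By the extremal property of the Chebyshev polynomial $T_D$,
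$$|p_k(y)|\le M_kT_D(8n+1)\le\tfrac12M_k(16n+2)^D.\tag{8}$$
Each value of $n$ comes from at most two values of $k$. So (7), (8) and the equation $P(e^{s(y)},y)=0$ give
$$m_i\le\sum_{k\ne i}|p_k(y)|\,e^{(k-i)s(y)+C_i}\le m_i\sum_{n\ge1}\big[(16n+2)e^{n-4n^2}\big]^D.$$
However, $\sum_{n\ge1}(16n+2)e^{n-4n^2}=18e^{-3}+34e^{-14}+\cdots<0.9$. This contradicts $m_i>0$. □

**Theorem 4.2.** *Let $d\ge1$.*

*(a) If $f\in\mathcal{PCLSC}(E)$ has degree at most $d$, then $f$ is $10d^2$–comparable.*

*(b) If $d\ge2$ and $C<d^2-1$, there exists $f\in\mathcal{PCLSC}(\mathbb R)$ of degree at most $d$ that is not $C$–comparable.*

**Proof.** (a) After normalizing, suppose that $0\in(\partial f)^\varepsilon(0)$. Let $z\in\operatorname{dom}f$ and $\varphi(t):=f(tz)$. By (3), $\varphi$ is finite on $(0,1]$, hence continuous there. Applying (3) to the point $t_2z$ gives
$$\varphi(t_1)-\varphi(t_2)\le\varepsilon\log(t_2/t_1)\qquad(0<t_1<t_2\le1).\tag{9}$$
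Let $0<a<1$, and suppose that $\varphi(a)>\varphi(1)$. For $y\in I:=[-\varphi(a)/\varepsilon,-\varphi(1)/\varepsilon]$, let $t(y)$ be the least $t\in[a,1]$ with $\varphi(t)=-\varepsilon y$. The function $t(\cdot)$ is increasing, by the intermediate value theorem. By (9), $s:=\log t(\cdot)$ satisfies the inequality in Lemma 4.1.

Since $f$ has degree at most $d$, the points $(t(y),y)$ are zeros of a nonzero polynomial of total degree at most $d$. Lemma 4.1 with $N=D=d$ now gives
$$\varphi(a)\le\varphi(1)+10d^2\varepsilon,$$
and this is also true when $\varphi(a)\le\varphi(1)$. Letting $a\to0$, we obtain $f(0)\le f(z)+10d^2\varepsilon$. As $z$ is arbitrary, $\Gamma_f(0,0)\le10d^2\varepsilon$.

(b) Let $N:=\lfloor d/2\rfloor$, $D:=\lceil d/2\rceil$ and $b>1$. Put
$$f(t):=\sum_{j=1}^D\frac{b^j}{t^{1/N}+b^j}\quad(t\ge0),\qquad f(t):=\infty\quad(t<0).$$
Each term is a decreasing convex function of a concave function, so $f\in\mathcal{PCLSC}(\mathbb R)$. In terms of $u=t^{1/N}$, the graph of $f$ has a rational parametrization of degree at most $N+D=d$. It therefore lies on a plane curve of degree at most $d$.

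We have $\Gamma_f(0,0)=D$, while
$$\Phi_f(0,0)=\frac1N\sup_{u>0}\sum_{j=1}^D\frac{b^ju}{(u+b^j)^2}\le\frac1N\Big(\frac14+Db^{-1/2}\Big).$$
Indeed, the term for which $j\log b$ is nearest to $\log u$ is at most $1/4$, and each other term is at most $b^{-1/2}$. Let $b\to\infty$, and note that $4ND\ge d^2-1$. □

**Corollary 4.3.** *Let $f\in\mathcal{PCLSC}(\mathbb R^n)$, and let $V$ be the affine hull of $\operatorname{dom}f$. Suppose that a nonzero polynomial $P$ on $V\times\mathbb R$ of total degree at most $d$ vanishes on the graph of $f$. Then $f$ is $10d^2$–comparable. In particular, every semialgebraic $f\in\mathcal{PCLSC}(\mathbb R^n)$ is $C$–comparable for some $C$.*

**Proof.** Since $\operatorname{dom}f$ has interior in $V$, there exists $c\in\operatorname{dom}f$ with $P(c,\cdot)\not\equiv0$. For $a,b\in\operatorname{dom}f$, put
$$Q_\eta(t,r):=P\big((1-\eta)(a+t(b-a))+\eta c,\ r\big).$$
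This is polynomial in $\eta$, and $Q_1\ne0$. So $Q_\eta=\eta^j(Q+O(\eta))$ for some $j\ge0$ and some nonzero polynomial $Q(t,r)$ of degree at most $d$.

For $x\in\operatorname{dom}f$, we have $f((1-\eta)x+\eta c)\to f(x)$ as $\eta\downarrow0$. Hence $Q(t,f(a+t(b-a)))=0$ on $[0,1]$, and Theorem 4.2 applies. Finally, a semialgebraic graph has empty interior in $V\times\mathbb R$, so it lies in the zero set of a nonzero polynomial. □

For polynomials, the constant is much smaller. We write $H_m:=1+\frac12+\dots+\frac1m$.

**Theorem 4.4.** *Let $m\ge1$.*

*(a) If $f\in\mathcal{PCLSC}(E)$ is a polynomial of degree at most $2m$ on each segment in $\operatorname{dom}f$, then $f$ is $2H_m$–comparable.*

*(b) There is a convex polynomial on $\mathbb R$, of degree at most $2m$, that is not $C$–comparable for any $C<2\log(m+1)-2$.*

**Proof.** (a) Take $\varphi$ as in the proof of Theorem 4.2(a). It is a polynomial on $(0,1]$, and $-t\varphi'(t)\le\varepsilon$ by (9). Let $t_i$ and $\omega_i>0$ be the nodes and weights of the $m$–point Gauss–Legendre rule on $[0,1]$, which is exact in degree $2m-1$. Then
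$$\varphi(0+)-\varphi(1)=-\sum_i\omega_i\varphi'(t_i)\le\varepsilon\sum_i\frac{\omega_i}{t_i}.$$
Let $P_m$ be the Legendre polynomial. The nodes are the zeros of $P_m(1-2t)$, so
$$\sum_i\frac{\omega_i}{t_i}=\int_0^1\frac{1-P_m(1-2t)}t\,dt=\int_{-1}^1\frac{1-P_m(x)}{1-x}\,dx.$$
The identity $k(P_{k-1}-P_k)=(1-x)(P_k'+P_{k-1}')$ gives $\int_{-1}^1(P_{k-1}-P_k)/(1-x)\,dx=2/k$. Summing over $k\le m$ shows that the last integral is $2H_m$. Since $f(0)\le\varphi(0+)$, the result follows.

(b) Let $M:=m+1$ and $K(t):=(1-T_M(1-2t))/(2M^2t)$. This is a polynomial of degree $m$ with $K(0)=1$. Putting $t=\sin^2\theta$ gives $K=\sin^2(M\theta)/(M\sin\theta)^2$, so
$$0\le K(t)\le\min\{1,1/(M^2t)\}\qquad(0<t\le1).$$
Choose the polynomial $f$ so that $f''=((1-K)/t)^2$ and $f'(1)=0$. It is convex and has degree at most $2m$.

On $(0,1]$ we have $f''\le t^{-2}$, so $-tf'(t)\le1$. Outside $(0,1]$ we have $-tf'(t)\le0$. Thus $\Phi_f(0,0)\le1$. On the other hand,
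$$\Gamma_f(0,0)=\int_0^1tf''(t)\,dt\ge\int_{M^{-2}}^1\Big(1-\frac2{M^2t}\Big)\frac{dt}t\ge2\log M-2.\qquad□$$

**Remark 4.5.** Let $p$ be a continuous, differentiable convex function and $X$ a closed convex set. If $f$ is $p$ plus the indicator function of $X$, and $x\in X$, then
$$\Phi_f(x,0)=\sup_{z\in X}\langle x-z,\nabla p(z)\rangle.$$
This is the usual error measure for the Minty variational inequality. So if $p$ has degree at most $d$, an $\varepsilon$–solution of that inequality minimizes $p$ over $X$ to within $10d^2\varepsilon$. No Lipschitz constant is involved, and $X$ need not be bounded.

## 5. Definable convex functions

Fix an o-minimal expansion $\mathcal R$ of the real field. "Definable" allows parameters. We use the following standard facts (see [9]):

- definable choice holds;
- a definable function of one variable is eventually $C^1$;
- in a definable family of subsets of $\mathbb R$, the number of components is bounded.

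The structure is *polynomially bounded* if each definable function of one variable is eventually bounded by a power. The semialgebraic and the globally subanalytic sets are examples.

Miller [15] proved the following dichotomy. If $\mathcal R$ is not polynomially bounded, then $\exp$ is definable. If it is, then each definable function that is not eventually zero is asymptotic at infinity to $b\tau^r$, for some $b\ne0$ and $r\in\mathbb R$.

We say that $f$ is *comparable for small $\varepsilon$* if there exist $C$ and $\varepsilon_0>0$ such that the inclusion in (6) holds for all $v$ and all $\varepsilon\in(0,\varepsilon_0]$.

The function in Example 3.2 has a semialgebraic subdifferential, so the restriction to small $\varepsilon$ in (b) below is necessary. The argument is close in spirit to the study of asymptotic critical values in [13].

**Theorem 5.1.** *Let $\mathcal R$ be polynomially bounded and $f\in\mathcal{PCLSC}(\mathbb R^n)$.*

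*(a) If $f$ is definable, then $f$ is $C$–comparable for some $C$.*

*(b) If $G(\partial f)$ is definable, then $f$ is comparable for small $\varepsilon$.*

**Proof.** In both cases $G(\partial f)$ is definable. So is $U:=\operatorname{ri}\operatorname{dom}f$, which is the relative interior of the domain of $\partial f$.

Let $Z$ be the set of triples $a=(v,v^*,z)$ such that $x_a(t):=v+t(z-v)\in U$ for all $t\in(0,1]$. For $a\in Z$, put
$$\varphi_a(t):=(f-v^*)(x_a(t)),\qquad w_a(t):=\max_{x^*\in\partial f(x_a(t))}\langle v-x_a(t),x^*-v^*\rangle.$$
The functions $w_a$ form a definable family, and $w_a\le\Phi_f(v,v^*)$. Since $w_a(t)=-t(\varphi_a)'_-(t)$,
$$\varphi_a(t)-\varphi_a(1)=\int_t^1w_a(s)\frac{ds}s.\tag{10}$$

For $c>0$ and $\tau>1$, call $(c,\tau)$ a *plateau* if there exists $a\in Z$ such that $c\le w_a\le2c$ on $[1/\tau,1]$. It is enough that these inequalities hold on some interval $[t_0/\tau,t_0]\subset(0,1]$, since $z$ can be replaced by $x_a(t_0)$.

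We claim that there exists $M>1$ with the following property. In case (a), there is no plateau $(c,M)$. In case (b), there is none with $c\le1/M$.

Suppose not. Definable choice gives plateaus $(c(\tau),\tau)$ for all $\tau>1$, with witnesses $a(\tau)$, where $c(\cdot)$ and $a(\cdot)$ are definable. In case (b), we also have $c(\tau)\le1/\tau$. Put
$$\Delta(\tau):=\varphi_{a(\tau)}(1/\tau)-\varphi_{a(\tau)}(1).$$
By (10),
$$c(\tau)\log\tau\le\Delta(\tau)\le2c(\tau)\log\tau.\tag{11}$$
The function $c$ is asymptotic to a positive multiple of a power. It suffices to prove the same for $\Delta$, since that contradicts (11). In case (a), this is immediate because $\Delta$ is definable.

In case (b), let $\tau\mapsto x(\tau)$ be any definable curve in $U$, and choose $x^*(\tau)\in\partial f(x(\tau))$ definably. Both curves are eventually $C^1$. For large $\tau$ and $\tau'$,
$$\langle x(\tau')-x(\tau),x^*(\tau)\rangle\le f(x(\tau'))-f(x(\tau))\le\langle x(\tau')-x(\tau),x^*(\tau')\rangle.$$
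Hence $(f\circ x)'=\langle x',x^*\rangle$ eventually, and this function is definable. Applying this to the two curves that occur in $\Delta$, we see that $\Delta$ is eventually $C^1$ with definable derivative.

By (11), $\Delta>0$ and $\Delta\to0$. So $\Delta'$ is not eventually zero, and $\Delta'\sim b\tau^r$ for some $b\neq0$. The convergence of $\Delta$ forces $r<-1$. Therefore
$$\Delta(\tau)=-\int_\tau^\infty\Delta'\sim\frac b{r+1}\tau^{r+1}.$$
This proves the claim.

Let $k$ bound the number of components of the sets $\{t\in(0,1]:c\le w_a(t)\le2c\}$. Suppose that $\Phi_f(v,v^*)\le\varepsilon$, where $\varepsilon>0$ and, in case (b), $\varepsilon\le1/M$. Let $z\in U$. By (3), $v$ is in the closure of $\operatorname{dom}f$, so $a:=(v,v^*,z)\in Z$.

We have $w_a\le\varepsilon$. By the claim, for each $j\ge1$, the set where $2^{-j}\varepsilon\le w_a\le2^{1-j}\varepsilon$ has measure at most $k\log M$ with respect to $ds/s$. So (10) gives
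$$\varphi_a(t)-\varphi_a(1)\le2k\varepsilon\log M.$$
Let $t\to0$, and then take the infimum over $z\in U$. We obtain $\Gamma_f(v,v^*)\le(2k\log M)\varepsilon$. □

## 6. Subdifferentials of marginal functions

Throughout this section, $F$ is a Hausdorff locally convex space, $A\colon E\to F$ is continuous and linear, $f\in\mathcal{PCLSC}(E)$, and $f^*\circ A^*$ is proper. The marginal function is $f/A(y):=\inf f(A^{-1}y)$.

By [11, Lemma 2.4], $f/A$ is proper and convex, and $(f/A)^*=f^*\circ A^*$. Hiriart-Urruty and Phelps proved (see [11, Theorem 6.1]) that
$$\partial(f/A)(y)=\bigcap_{\varepsilon>0}(A^*)^{-1}\partial_\varepsilon f(A^{-1}y).\tag{12}$$
Put
$$R(y):=\bigcap_{\varepsilon>0}(A^*)^{-1}(\partial f)^\varepsilon(A^{-1}y).$$
Conjecture 6.3 of [11] asserts that
$$\partial(f/A)(y)=R(y).\tag{13}$$

**Theorem 6.1.** *For all $y\in F$,*
$$\partial(f/A)(y)\subset R(y)\subset\partial(f/A)^{**}(y).$$
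*Further, (13) holds if $f/A$ is lower semicontinuous at $y$, or if $f$ is comparable for small $\varepsilon$.*

**Proof.** The first inclusion follows from (12). So does (13) when $f$ is comparable for small $\varepsilon$.

Now let $y^*\in R(y)$, and put $\psi:=f^*\circ A^*-\langle y,\cdot\rangle$. For each $\varepsilon>0$, there exists $x\in A^{-1}y$ such that $A^*y^*\in(\partial f)^\varepsilon(x)$. Taking $z^*=A^*w^*$ in (4) gives
$$\psi\big(y^*+t(w^*-y^*)\big)\le\psi(w^*)+\varepsilon\log(1/t)\qquad(w^*\in F^*,\ 0<t\le1).$$
Let $\varepsilon\to0$ and then $t\to0$. We see that $y^*$ minimizes $\psi$, that is, $y^*\in\partial(f/A)^{**}(y)$.

Finally, if $f/A$ is lower semicontinuous at $y$, then $(f/A)^{**}(y)=f/A(y)$. The two subdifferentials then coincide. □

So the conjecture can fail only where there is a duality gap. The next example shows that it does fail.

**Example 6.2.** Let $X:=[0,1]\times[1,\infty)\subset\mathbb R^2$ and $A(s,u):=s$. For $(s,u)\in X$ with $s>0$, put
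$$\alpha:=1-\log s,\qquad\beta:=1+\log u,\qquad S:=\alpha+\beta,\qquad f(s,u):=\frac\alpha S.$$
Let $f(0,u):=1$ for $u\ge1$, and let $f:=\infty$ outside $X$. Then $f$ is continuous on $X$. For $s>0$,
$$S^3\begin{pmatrix}s^2f_{ss}&suf_{su}\\ suf_{su}&u^2f_{uu}\end{pmatrix}=\begin{pmatrix}\beta(S-2)&\beta-\alpha\\ \beta-\alpha&\alpha(S+2)\end{pmatrix}.$$
Since $\alpha,\beta\ge1$, the diagonal entries on the right are nonnegative, and so is the determinant $S^2(\alpha\beta-1)$. Thus $f\in\mathcal{PCLSC}(\mathbb R^2)$.

We have $f^*(0)=0$, so $f^*\circ A^*$ is proper. Moreover, $f/A(0)=1$ and $f/A(s)=0$ for $0<s\le1$. Hence $\partial(f/A)(0)=\emptyset$.

Let $L>1$, $x_L:=(0,L)$ and $z=(s,u)\in X$. If $s=0$, then $f'(z;x_L-z)=0$. If $s>0$, then
$$f'(z;x_L-z)=\frac1S-\frac{L\alpha}{uS^2}.$$
When this number is positive, $L<uS/\alpha\le u(1+\beta)\le ue^\beta$, and so $\log L<2S$. In all cases, therefore,
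$$f'(z;x_L-z)\le\frac2{\log L}.$$
Since $\langle x_L-z,z^*\rangle\le f'(z;x_L-z)$ for $z^*\in\partial f(z)$, it follows that $0\in(\partial f)^{2/\log L}(x_L)$. Letting $L\to\infty$, we obtain $0\in R(0)$. So (13) is false.

**Corollary 6.3.** *For a given $A$, (13) holds for all admissible $f$ and all $y$ if, and only if, $A$ is injective or $A=0$.*

**Proof.** If $A$ is injective, then $A^{-1}y$ has at most one point. Since $\bigcap_{\varepsilon>0}(\partial f)^\varepsilon(x)=\partial f(x)$, (13) follows from (12). If $A=0$, then $f/A$ is lower semicontinuous, and Theorem 6.1 applies.

Otherwise, choose $e_1\notin\ker A$ and $e_2\in\ker A\setminus\{0\}$. Use the function of Example 6.2 on the plane of points $se_1+ue_2$, extended by $\infty$. □

**Theorem 6.4.** *Let $\mathcal R$ be an o-minimal expansion of the real field. Then the conditions (14)–(18) are equivalent, where $f$ ranges over $\mathcal{PCLSC}(\mathbb R^n)$ for all $n$:*
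$$\mathcal R\text{ is polynomially bounded.}\tag{14}$$
$$\text{Every definable }f\text{ is }C\text{–comparable for some }C.\tag{15}$$
$$\text{Every }f\text{ with definable subdifferential is comparable for small }\varepsilon.\tag{16}$$
$$\text{The conjecture holds for every }f\text{ with definable subdifferential.}\tag{17}$$
$$\text{The conjecture holds for every definable }f.\tag{18}$$

**Proof.** Theorem 5.1 shows that (14) implies (15) and (16). Theorem 6.1 gives (15)⟹(18) and (16)⟹(17). It is clear that (17)⟹(18).

((18)⟹(14)) If $\mathcal R$ is not polynomially bounded, then $\exp$ is definable, by Miller's theorem. So the function of Example 6.2 is definable, and (18) fails. □

## 7. Bootstrapping to sums

The formulas for enlargements in [11, Theorems 4.2 and 5.1(d)] concern the limit $\varepsilon\to0$. For fixed $\varepsilon$, the natural sum formula is in general only an inclusion. This is closely related to Fitzpatrick's problem of finding the Fitzpatrick function of a sum (see [10], [2]). We now show that, for subdifferentials, the loss is at most a dilation by $\kappa$, however many terms there are.

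**Theorem 7.1.** *For $k=1,\dots,K$, let $F_k$ be a Banach space, $A_k\colon E\to F_k$ be continuous and linear, and $h_k\in\mathcal{PCLSC}(F_k)$. Let $g:=\sum_kh_k\circ A_k$, $x\in\operatorname{dom}g$ and $\varepsilon>0$. Write $B_\varepsilon$ for the weak\* closure of*
$$\bigcup_{\substack{\varepsilon_1+\dots+\varepsilon_K=\varepsilon\\ \varepsilon_k\ge0}}\ \sum_{k=1}^KA_k^*(\partial h_k)^{\varepsilon_k}(A_kx).$$
*Then:*

*(a) $\partial_\varepsilon g(x)\subset B_\varepsilon\subset(\partial g)^\varepsilon(x)$.*

*(b) For all $x^*\in\partial g(x)$, $(\partial g)^\varepsilon(x)\subset x^*+\kappa(B_\varepsilon-x^*)$. The constant is optimal, even when $K=1$.*

*(c) If $g$ is $C$–comparable, then $(\partial g)^\varepsilon(x)\subset B_{C\varepsilon}$.*

**Proof.** On $F_1\times\dots\times F_K$, put $h(y_1,\dots,y_K):=\sum_kh_k(y_k)$, and let $A:=(A_1,\dots,A_K)$. Then $\Phi_h$ is the sum of the nonnegative functions $\Phi_{h_k}$. So $B_\varepsilon$ is the weak\* closure of $A^*(\partial h)^\varepsilon(Ax)$.

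(a) By (1), the convex sets $\partial_\varepsilon g(x)$ and $A^*\partial_\varepsilon h(Ax)$ have the same support function. This gives the first inclusion.

If $w^*\in(\partial h)^\varepsilon(Ax)$, then (3) for $h$, at points of $A(E)$, is (3) for $g$ and $(x,A^*w^*)$. Since $(\partial g)^\varepsilon(x)$ is weak\* closed, we obtain the second inclusion, which is also a consequence of [11, Lemma 4.1].

(b) The inclusion follows from (a) and Theorem 3.1(b). For optimality, take $f$ from Example 3.2, and put
$$h(x,s):=\sup_{0\le y<1}\big[xy-(s+1)f^*(y)\big],\qquad Ax:=(x,0).$$
Then $h\circ A=f$, and $h$ is a translate of a sublinear function. By Remark 2.3, at $x=0$ we have $B_1=\partial_1f(0)=[0,1-1/e]$, whereas $(\partial f)^1(0)=[0,1]$.

(c) This follows from (a) and (6). □

**Remark 7.2.** In [11, Theorem 4.2], the domain space of $A$ is only locally convex, and the proof appeals to the maximal monotonicity of $\partial(h\circ A)$. This can fail: when $A$ embeds an incomplete normed space in its completion, $\partial(h\circ A)$ can be empty (see [19]).

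The theorem is nevertheless correct. Suppose that $x^*$ lies in the closure of $A^*(\partial h)^\varepsilon(Ax)$ for every $\varepsilon>0$. Passing to the limit in (3) for $h$, we obtain (3) for $h\circ A$ and $(x,x^*)$ with $\varepsilon=0$. Letting $t\to0$ gives $x^*\in\partial(h\circ A)(x)$, which is the inclusion at issue.

## 8. A converse of the Brøndsted–Rockafellar theorem

The Banach space results of [11] are obtained by applying the Brøndsted–Rockafellar theorem [3] to specially chosen norms. That theorem says that $v^*\in\partial_\varepsilon f(v)$ implies the following:
$$\left.\begin{array}{c}\text{For every equivalent norm }|||\cdot|||\text{ on }E,\text{ there exists }(z,z^*)\in G(\partial f)\\ \text{such that }|||z-v|||\le\sqrt\varepsilon\text{ and }|||z^*-v^*|||\le\sqrt\varepsilon.\end{array}\right\}\tag{19}$$
Here $|||\cdot|||$ also denotes the dual norm.

In general, (19) does not even imply that $v\in\operatorname{dom}f$. For example, take $f=-\log$, $(v,v^*)=(0,0)$ and $\varepsilon=1$. For the functions of Theorems 4.2, 4.4 and 5.1(a), however, renorming recovers the ε–subdifferential up to a constant.

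**Theorem 8.1.** *Let $f\in\mathcal{PCLSC}(E)$ be $C$–comparable, let $\varepsilon>0$, and suppose that (19) holds. Then $v^*\in\partial_{6C\varepsilon}f(v)$.*

**Proof.** Normalize. Let $(x,x^*)\in G(\partial f)$, and suppose that $\eta:=-\langle x,x^*\rangle>0$. Define an equivalent norm by
$$|||u|||:=\frac{|\langle u,x^*\rangle|}{\sqrt\eta}+\Big\|u+\frac{\langle u,x^*\rangle}\eta x\Big\|.$$
Then $|||x|||=|||x^*|||=\sqrt\eta$. With $(z,z^*)$ as in (19), monotonicity gives
$$0\le\langle x-z,x^*-z^*\rangle\le-\eta+2\sqrt{\eta\varepsilon}+\varepsilon.$$
So $\eta\le(1+\sqrt2)^2\varepsilon<6\varepsilon$. Thus $\Phi_f(0,0)\le6\varepsilon$, and the result follows from (6). □
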